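# Decision Tree Equivalence by Counting Conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zantema proved that equivalence of two decision trees can be decided in time essentially proportional to the product of their sizes. We give a short proof. One integer, the number of conflicting pairs of edges on two paths, tells whether some instance follows both paths. When a path gains or loses an edge, this integer changes by the value of a single counter. So it suffices to walk around the two trees, without cleaning, restricting or pruning them. We also give short proofs of Zantema's exact size bounds for disjunctions and conjunctions.

## 1 Introduction

Trees of quite different shapes may classify every instance in the same way, in which case they are called *equivalent*. The main theorem of Zantema [7, Theorem 6] provides an equivalence test running in time

$$O(nm+na+mb)$$

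for trees having $n$ and $m$ internal nodes and containing $a$ and $b$ distinct attributes, respectively. The trees are arbitrary. In particular, an attribute may be tested repeatedly along a path, so that some leaves are unreachable. Our purpose is to prove this theorem more simply.

As an example, take $T=p(q(\mathsf{true},\mathsf{false}),\mathsf{false})$ and $U=q(p(\mathsf{true},\mathsf{false}),q(\mathsf{true},\mathsf{false}))$. For a path of $T$ (row) and a path of $U$ (column), pool their literals and count the complementary pairs:

| | $q,p$: true | $q,\neg p$: false | $\neg q,q$: true | $\neg q,\neg q$: false |
|---|---|---|---|---|
| $p,q$: true | **0** | 1 | 2 | 2 |
| $p,\neg q$: false | 1 | 2 | 2 | **0** |
| $\neg p$: false | 1 | **0** | 1 | **0** |

The labels agree at every zero, so the trees are equivalent. The unreachable leaf in the third column needs no special treatment. We will see that such a table can be produced in amortized constant time per entry.

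Earlier arguments are of two kinds. The first kind compares paths, as in Marques-Silva and Ignatiev [3]; see also Xiao et al. [6]. Correctness is then immediate, and our Lemma 1 is their criterion written as a sum. However, both papers assume that every path is consistent. Moreover, testing each pair of paths separately costs an extra factor of the path length, so this does not yield Zantema's bound.

The second kind restricts one tree to regions determined by the other. It goes back to Cockett [1]. Zantema's proof uses two tree transformations and a loop invariant, supported by eight lemmas. The closest work to ours is by McTavish, Donnelly, Seltzer and Rudin [4, Appendix A.1], who remove the terms $na$ and $mb$ by a recursion that tracks the current region. A recursion of this kind has to be specified and verified for an arbitrary region. It must distinguish the tests that the region already decides from those that split it, and recover the previous region after a branch.

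Our proof obtains the running time of the second kind from the correctness argument of the first. Neither the criterion nor the bound is new. The simplification is to keep a count in place of a region. The count makes sense for contradictory paths too, so all edges are treated alike, and going back is subtraction. The traversal is the familiar Euler tour (see, for instance, [5]), and incrementally updated counters are a common device in backtrack search.

As in [7], we work with binary attributes. Section 2 fixes notation. Section 3 and Theorem 2 in Section 4 contain the whole proof. The rest of Section 4 shows that the same criterion also verifies Zantema's original program. Section 5 treats the size bounds.

## 2 Basic definitions

Let $A$ be a finite set of *attributes*. An *instance* assigns a truth value to each attribute. A *literal* is $p$ or $\neg p$ for $p\in A$, where $\neg\neg p=p$.

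A *decision tree* is either a leaf, labelled $\mathsf{true}$ or $\mathsf{false}$, or has the form $p(X,Y)$ for an attribute $p$ and decision trees $X,Y$. In the latter case the edge to $X$ carries the literal $p$ and the edge to $Y$ carries $\neg p$. The *path* of a node consists of the edges leading to it from the root.

An instance *reaches* the unique leaf whose path carries only literals that it satisfies. The label of this leaf is the value of the tree on that instance. We write $T\simeq U$ if $T$ and $U$ have the same value on every instance.

The *size* of a tree is its number of internal nodes. A tree of size $n$ has $2n$ edges and $n+1$ leaves. In Sections 3 and 4, the trees $T$ and $U$ have sizes $n$ and $m$ and contain $a$ and $b$ distinct attributes. Following a pointer, testing two attributes for equality, and arithmetic on integers of logarithmic length each take one step.

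## 3 Conflicts and equivalence

For a node $u$ of $T$ and a node $v$ of $U$, let $N_{u,v}(\lambda)$ be the total number of edges carrying the literal $\lambda$ on the paths of $u$ and $v$. Their number of *conflicts* is

$$C(u,v)=\sum_{p\in A}N_{u,v}(p)\,N_{u,v}(\neg p).$$

**Lemma 1.** *We have $T\not\simeq U$ if and only if $C(u,v)=0$ for some leaves $u$ of $T$ and $v$ of $U$ with different labels.*

*Proof.* An instance reaches both $u$ and $v$ exactly when it satisfies all literals on their paths. Such an instance exists exactly when no attribute occurs there with both signs, that is, when $C(u,v)=0$. □

## 4 Deciding equivalence

To *walk around* a tree is to traverse it depth first, crossing every edge once downwards and once upwards. The walk visits every leaf and ends at the root. The algorithm consists of two nested walks.

```
set C and all counters N[λ] to 0;
walk around T, and at every leaf u:
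      walk around U, and at every leaf v:
            if C = 0 and label(u) ≠ label(v) then return('NO');
return('YES')
```

Whenever either walk crosses an edge carrying $\lambda$, it executes

```
N[λ] := N[λ] + d;   C := C + d * N[¬λ]
```

with $d=+1$ going down and $d=-1$ going up.

**Theorem 2.** *The algorithm returns 'YES' if $T\simeq U$ and 'NO' otherwise. It takes $O(nm+na+mb)$ steps. If attributes can be used as array indices, it takes $O((n+1)(m+1))$ steps.*

*Proof.* Let $u,v$ be the current positions in $T,U$, initially the roots. Crossing an edge carrying $\lambda$ adds it to or removes it from one of the two paths. This changes $N_{u,v}(\lambda)$ by $d$, and hence $C(u,v)$ by $d\,N_{u,v}(\neg\lambda)$. So $N=N_{u,v}$ and $C=C(u,v)$ throughout. The walks run through all pairs of leaves, and the answer is correct by Lemma 1.

There are at most $4n+4m(n+1)$ crossings and $(n+1)(m+1)$ tests. Each takes constant time once every internal node has access to the two counters of its attribute. With array indices this access is immediate, and only the counters of occurring attributes need initializing.

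Otherwise, first link the nodes of $T$, and then those of $U$, to their counters by searching a list of the attributes met so far. This takes at most $na+m(a+b)$ comparisons. Since $a\le n\le na$ and $m\le mb$, the total is $O(nm+na+mb)$. □

This completes the proof of the main result. Theorem 6 of [7] is worded for one particular program, and for completeness we derive that wording from Lemma 1 too.

The program uses two operations. The tree $\mathsf{strip}(\lambda,X)$ arises from $X$ by recursively replacing each node that tests the attribute of $\lambda$ by the subtree below its $\lambda$-edge. In terms of paths to leaves:

> $(*)$ $\mathsf{strip}(\lambda,-)$ discards the paths containing $\neg\lambda$ and erases $\lambda$ from the others.

It takes linear time, and the result represents the function of $X$ with $\lambda$ fixed to be true. The operation $\mathsf{clean}$ does not change a leaf, and

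$$\mathsf{clean}(p(X,Y))=p\bigl(\mathsf{clean}(\mathsf{strip}(p,X)),\ \mathsf{clean}(\mathsf{strip}(\neg p,Y))\bigr).$$

The program starts a work list with $(\mathsf{clean}(T),\mathsf{clean}(U))$ and removes pairs $(X,Y)$ from it in any order.

- If $X$ is a leaf, it returns 'NO' in case $Y$ has a leaf with a different label.
- If $X=p(X_1,X_2)$, it adds $(X_1,\mathsf{strip}(p,Y))$ and $(X_2,\mathsf{strip}(\neg p,Y))$.

It returns 'YES' when the list is empty.

**Proposition 3.** *This program also decides whether $T\simeq U$ in $O(nm+na+mb)$ steps.*

*Proof.* Apply $(*)$ to the successive literals of a path. This shows that $\mathsf{clean}$ discards exactly the paths containing a complementary pair, and erases repeated literals from the others. Hence it preserves the function and does not increase the size. It costs $O(na+mb)$ for the two trees: a stripped attribute disappears from the subtree, so each node is visited by at most one strip per attribute.

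In the cleaned trees no path repeats an attribute. By $(*)$, the tree that gets paired with a leaf $u$ therefore retains exactly the leaves $v$ with $C(u,v)=0$. So the program performs the test of Lemma 1. It handles at most $2n+1$ pairs, each in $O(m+1)$ steps. □

## 5 Decision trees for propositions

The exact sizes in [7, Theorems 15 and 16] can also be obtained quickly. The tools are classical: counting maximal false instances, which amounts to comparing a tree with a conjunctive normal form (see [2] for the limits of such comparisons), and eliminating a node by fixing its attribute.

Exchanging the two branches at every node and negating all leaves turns a tree for a proposition into a tree of equal size for its dual. So in each theorem only the first proposition needs attention. All attributes $p_i,q_j$ are distinct.

**Theorem 4.** *For $n,k\ge1$, a smallest decision tree for $(\bigwedge_{i=1}^n p_i)\vee(\bigwedge_{j=1}^k q_j)$ has size $nk+\min(n,k)$. The same holds for $(\bigvee_{i=1}^n p_i)\wedge(\bigvee_{j=1}^k q_j)$.*

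*Proof.* For the upper bound, suppose $n\le k$. Take the chain of $n$ tests for $\bigwedge p_i$ and replace each of its $n$ false leaves by the chain for $\bigwedge q_j$.

For the lower bound we count leaves. Let $s_{ij}$ be the instance in which only $p_i$ and $q_j$ are false. It reaches a false leaf. If two of these instances reached the same leaf, so would their pointwise disjunction, which satisfies the proposition. Hence there are at least $nk$ false leaves.

The path followed by the all-true instance tests every $p_i$ or every $q_j$, since otherwise some $s_{ij}$ would follow it. So it tests at least $\min(n,k)$ distinct attributes. Making just one of them false keeps the proposition true, and gives an instance that leaves the path at the first test of that attribute. These departure points are distinct, so there are at least $\min(n,k)+1$ true leaves. The size is the number of leaves minus one. □

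**Theorem 5.** *For $n\ge1$, a smallest decision tree for $P_n=\bigvee_{i=1}^n(p_i\wedge q_i)$ has size $2^{n+1}-2$. The same holds for $\bigwedge_{i=1}^n(p_i\vee q_i)$.*

*Proof.* Let $f(n)$ be the least size, with $P_0=\mathsf{false}$ and $f(0)=0$. It suffices to show $f(n)=2f(n-1)+2$. If $W$ represents $P_{n-1}$, then $p_n(q_n(\mathsf{true},W),W)$ represents $P_n$, which gives the upper bound.

The root of a smallest tree for $P_n$ tests an attribute of $P_n$, since otherwise it could be stripped. By symmetry the tree is $p_n(X,Y)$. Now $\mathsf{strip}(\neg p_n,Y)$ represents $P_{n-1}$, so $Y$ has size at least $f(n-1)$. The tree $\mathsf{strip}(p_n,X)$ represents $q_n\vee P_{n-1}$ and therefore tests $q_n$. Stripping it by $\neg q_n$ removes at least one internal node and leaves a tree for $P_{n-1}$. So $X$ has size at least $f(n-1)+1$, and counting the root gives the lower bound. □

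## 6 Conclusions and further research

The product bound follows from two facts: two leaves share an instance exactly when their conflict count is zero, and crossing an edge updates that count in constant time.

The argument extends to attributes with more than two values. A conflict is then a pair of edges giving different values to one attribute. Crossing an edge $p=x$ changes the count by the number of edges for $p$ minus the number of edges $p=x$ on the current paths, so one more counter per attribute suffices. Likewise, $k$ nested walks find all jointly reachable tuples of leaves of $k$ trees. This decides equivalence of ensembles of fixed cardinality in polynomial time, as anticipated in [7].

The simplicity has a price. On equivalent trees our algorithm visits every pair of leaves, whereas methods that prune may skip many. Also, unlike [4], it does not treat threshold tests on numeric attributes. We leave open whether an equally simple count covers those.

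## References

1. Cockett, J. R. B. Discrete decision theory: Manipulations. *Theoretical Computer Science 54* (1987), 215–236.
2. Jukna, S., Razborov, A., Savický, P., and Wegener, I. On P versus NP ∩ co-NP for decision trees and read-once branching programs. *Computational Complexity 8* (1999), 357–370.
3. Marques-Silva, J., and Ignatiev, A. Efficient & correct predictive equivalence for decision trees. arXiv:2509.17774, 2025.
4. McTavish, H., Donnelly, J., Seltzer, M., and Rudin, C. Compressing collections of trees with decision equivalence. arXiv:2611.36758, 2026.
5. Tarjan, R. E., and Vishkin, U. An efficient parallel biconnectivity algorithm. *SIAM Journal on Computing 14*, 4 (1985), 862–874.
6. Xiao, T., Nguena Timo, O., Avellaneda, F., Malik, Y., and Bruda, S. An approach to evaluating learning algorithms for decision trees. arXiv:2010.13665, 2020.
7. Zantema, H. Decision trees: Equivalence and propositional operations. Tech. Rep. UU-CS-1998-14, Utrecht University, 1998.
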